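\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand\RR{{\mathbb R}}
\newcommand\bA{{\bf A}}
\newcommand\bh{{\bf h}}
\newcommand\bv{{\bf v}}
\newcommand\bx{{\bf x}}
\newcommand\by{{\bf y}}

\begin{document}

\title[A short proof of sparse recovery via $\ell^q$-minimization]
{A short proof of the recovery of sparsest signals via $\ell^q$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sun proved that if the measurement $\bA\bx$ determines every $s$-sparse vector $\bx$, then all such vectors are recovered by $\ell^q$-minimization for some $0<q\le 1$. We derive this theorem from one application of the Cauchy--Schwarz inequality, and obtain recovery for every $q\le 1-\delta_{2s}(\bA)$, whatever the dimensions. The same estimate gives Sun's results on the asymptotic range of $q$, the null space constant and stability, with a wider range of $q$ and a smaller null space constant.
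\end{abstract}

\maketitle

\section{Introduction and Main Results}

For $\bx\in\RR^n$ and $0<q<\infty$, write $\|\bx\|_q=(\sum_i|x_i|^q)^{1/q}$ and $\|\bx\|_\infty=\max_i|x_i|$. Let $\Sigma_s$ be the set of \emph{$s$-sparse} vectors, those with at most $s$ nonzero components. For $S\subset\{1,\ldots,n\}$, the vector $\bx_S$ is obtained from $\bx$ by setting the components outside $S$ to zero. Throughout, $\bA$ is a real $m\times n$ matrix and $2\le 2s\le m\le n$.

We study the recovery of $\bx\in\Sigma_s$ through the problem
\begin{equation}\label{lq}
\min\|\by\|_q\quad\text{subject to}\quad \bA\by=\bA\bx,
\end{equation}
where $0<q\le1$. The \emph{restricted isometry constant} $\delta_{2s}(\bA)$ of \cite{CT} is the least $\delta\ge0$ such that
\begin{equation}\label{rip}
(1-\delta)\|\bv\|_2^2\le\|\bA\bv\|_2^2\le(1+\delta)\|\bv\|_2^2
\quad\text{for all }\bv\in\Sigma_{2s}.
\end{equation}
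No method can recover all of $\Sigma_s$ unless $\bA$ is injective on $\Sigma_s$. If it is injective there, then its kernel contains no nonzero $2s$-sparse vector, so $\|\bA\bv\|_2$ has a positive minimum on the compact set of unit vectors in $\Sigma_{2s}$. A multiple of $\bA$ then satisfies \eqref{rip} with some $\delta\in(0,1)$, and rescaling does not change \eqref{lq}.

The main theorem of Sun \cite[Theorem 1.2]{Sun} says that $\delta_{2s}(\bA)<1$ is enough for \eqref{lq} to succeed for some $q$. Earlier results required $\delta_{2s+1}(\bA)<1$ \cite{Char} or $\delta_{2s+2}(\bA)<1$ \cite{FL}. Our purpose is to give a short proof of Sun's theorem in the following explicit form. For $\delta\in(0,1)$ put
\begin{equation}\label{lambda}
\lambda:=\frac{2(1-\delta)}{1+\delta},\qquad\text{so that}\quad 1-\delta<\lambda<2.
\end{equation}

\begin{thm}\label{exact}
Let $\delta_{2s}(\bA)\le\delta$ with $\delta\in(0,1)$, and let $0<q\le\min\{1,\lambda\}$. Then every $\bx\in\Sigma_s$ is the unique solution of \eqref{lq}. In particular, this holds whenever $0<q\le1-\delta$.
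\end{thm}

If $q$ may depend on the matrix itself, its existence follows from compactness; see Chen and Gu \cite[Remark 4]{CG}. An explicit exponent that depends on the dimensions is proposed in \cite{WYP}. These arguments do not give the uniformity obtained in \cite{Sun}, where $q$ depends on $\delta$ alone and the null space estimates are independent of $m$, $n$ and $s$. That uniformity accounts for the work in \cite{Sun}, which rests on three lemmas involving Lagrange multipliers, an iterated maximization and a case analysis.

Later proofs of the uniform statement aim at a wider range of $q$. Wu and Chen \cite{WC} obtained $q<\min\{1,1.0873(1-\delta)\}$. Wen, Li and Zhu \cite{WLZ} obtained $q\le2(1-\delta)$ for $\delta\ge0.7729$, using a shifting inequality and separate estimates on two ranges of $q$. Zhang and Li \cite{ZL} found the optimal bound on $\delta_{2s}$ for each $q$, by means of convex decompositions into sparse vectors in the spirit of \cite{CZ}. We do not reprove that optimal bound. The proof of Theorem \ref{exact} in Section \ref{sec.exact} is self-contained and needs no optimization, shifting inequality or convex decomposition. It does not even use the usual bound on inner products $\langle\bA{\bf u},\bA\bv\rangle$.

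\bigskip

The same estimate yields the other three theorems of \cite{Sun}. Let $q_s(\bA)$ be the supremum of those $q\in(0,1]$ for which \eqref{lq} recovers every $\bx\in\Sigma_s$. Let $q_{\max}(\delta)$ be the infimum of $q_s(\bA)$ over all $m,n,s$ and all $\bA$ with $\delta_{2s}(\bA)\le\delta$. Theorem \ref{exact} gives $q_{\max}(\delta)\ge1-\delta$. This already implies \cite[Theorem 1.3]{Sun}, which is \eqref{liminf} below for fixed dimensions and with the constant $e/4\approx0.6796$.

\begin{thm}\label{asymptotic}
Let $c_*\approx3.5911$ be the positive solution of $\ln c=1+1/c$. Then
\begin{equation}\label{liminf}
\liminf_{\delta\to1-}\frac{q_{\max}(\delta)}{1-\delta}\ge c_*.
\end{equation}
\end{thm}

The number $c_*$ is also the upper bound that Sun \cite[Section 1]{Sun} computes from the counterexamples of Davies and Gribonval \cite{DG}. So the argument loses nothing to first order as $\delta\to1-$.

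\bigskip

For $0<q\le1$ and $0<\delta<1$, define $\gamma=\gamma(q,\delta)>0$ by
\begin{equation}\label{gamma}
\gamma^2:=\sup_{w\ge1+\lambda}\frac{w-1-\lambda}{\lambda w^{1/q}}
=\frac q\lambda\Big(\frac{1-q}{1+\lambda}\Big)^{1/q-1}.
\end{equation}
For $q<1$ the supremum is attained at $w=(1+\lambda)/(1-q)$. For $q=1$ it equals $1/\lambda$, and we read $0^0=1$. Note that $\gamma^2\le q/\lambda$.

In \cite[Theorem 1.4]{Sun}, the null space constant of $\bA$ is bounded by $a(q,\delta_1)/\delta_1$, where $\delta_1=\sqrt{(1-\delta)/(1+\delta)}$ and
\begin{equation}\label{a}
\begin{split}
a(q,\delta_1):=\inf_{0<r<1}\max\Big\{&\frac{1+r\delta_1}{(1+r^q\delta_1^q)^{1/q}},\
\sup_{y\in I_r}\frac{2y}{(1+2^{-q/2}y^{2+q})^{1/q}},\\
&\sup_{y\in I_r}\frac{3y}{(1+y)^{1/q}},\
\sup_{y\ge1}\frac{2y}{(1+y)^{1/q}}\Big\},
\end{split}
\end{equation}
with $I_r=[(1-r)\delta_1/\sqrt2,\,1]$. The constant $\gamma$ is always smaller than this bound.

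\begin{thm}\label{nsp}
Let $\delta_{2s}(\bA)\le\delta$ with $\delta\in(0,1)$, and let $0<q\le1$. For all $\bh\in\RR^n$ and all $S$ with $\#S\le s$,
\begin{equation}\label{robust}
\|\bh_S\|_q\le\gamma\|\bh_{S^c}\|_q+Ks^{1/q-1/2}\|\bA\bh\|_2,
\qquad K:=\Big(\frac{1+\gamma^{-2}}{1-\delta}\Big)^{1/2}.
\end{equation}
In particular, $\|\bh_S\|_q\le\gamma\|\bh_{S^c}\|_q$ when $\bA\bh={\bf 0}$. Moreover,
\begin{equation}\label{compare}
\gamma\le\sqrt{3/8}\;a(q,\delta_1)/\delta_1.
\end{equation}
\end{thm}

Our last result is stability under noise. By \eqref{compare} it contains \cite[Theorem 1.5]{Sun}, whose hypothesis is $a(q,\delta_1)<\delta_1$. It also applies whenever $q\le1-\delta$.

\begin{thm}\label{stable}
Let $\delta_{2s}(\bA)\le\delta$ with $\delta\in(0,1)$, and let $q\in(0,1]$ satisfy $\gamma(q,\delta)<1$. Suppose that $\bx\in\RR^n$ and $\|\bA\bx-\by\|_2\le\epsilon$. Let $\bx^*$ minimize $\|\tilde\bx\|_q$ subject to $\|\bA\tilde\bx-\by\|_2\le\epsilon$, and put $\sigma=\min_{\bv\in\Sigma_s}\|\bx-\bv\|_q$. Then
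\begin{align}
\|\bx^*-\bx\|_2&\le C_0s^{1/2-1/q}\sigma+C_1\epsilon,\label{err2}\\
\|\bx^*-\bx\|_q&\le C_2\sigma+C_3s^{1/q-1/2}\epsilon,\label{errq}
\end{align}
where $C_0,\ldots,C_3$ depend only on $q$ and $\delta$.
\end{thm}

Several ingredients below are standard. The reduction to an inequality for null vectors is due to Gribonval and Nielsen \cite{GN}. Sorting into blocks, bounding each block by the average of the preceding one, and the passage to noisy data come from \cite{CRT,Can}. Blocks of length $2s$ after a first block of length $s$ appear in \cite{Fou,WLZ}, and the weight of the first block relative to the rest is used as a parameter in \cite{ML,WLZ}. The step that we have not found in earlier work is \eqref{cs}, a Cauchy--Schwarz inequality \emph{across} the blocks, whose right side completes a square. The closest estimate we know is the additive bound of Needell and Tropp \cite[Proposition 3.5]{NT}, which controls $\|\bA\bv\|_2$ by a combination of $\|\bv\|_2$ and $\|\bv\|_1$.

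\section{Proofs}

Given $\bh\in\RR^n$ and $S$ with $\#S\le s$, order the indices in $S^c$ so that $|h_i|$ is nonincreasing. Let $S_1$ consist of the first $s$ indices, and split the remaining ones into consecutive blocks $S_2,S_3,\ldots$ of length $2s$. The last block may be shorter. Let $t$ be the $s$-th largest value of $|h_i|$ on $S^c$; it exists because $n\ge2s$. Put
\[
T=S\cup S_1,\qquad R=\sum_{j\ge2}\|\bh_{S_j}\|_2.
\]

\subsection{Proof of Theorem \ref{exact}}\label{sec.exact}

We need one lemma.

\begin{lem}\label{key}
If $t=1$ and $0<q\le1$, then
\[
1+\frac{2R^2}{s}\le\Big(\frac{\|\bh_{S^c}\|_q^q}{s}\Big)^2.
\]
\end{lem}

\begin{proof}
Let $L=\sum_{j\ge2}\|\bh_{S_j}\|_1$. We have $|h_i|\ge1$ on $S_1$ and $|h_i|\le1$ on the later blocks, so $\|\bh_{S^c}\|_q^q\ge s+L$. Also $\|\bh_{S_2}\|_\infty\le1$, and $\|\bh_{S_{j+1}}\|_\infty\le\|\bh_{S_j}\|_1/(2s)$ for $j\ge2$. Since $\|\bv\|_2\le\|\bv\|_\infty^{1/2}\|\bv\|_1^{1/2}$, the Cauchy--Schwarz inequality gives
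\begin{equation}\label{cs}
R^2\le\Big(\sum_{j\ge2}\|\bh_{S_j}\|_\infty\Big)\Big(\sum_{j\ge2}\|\bh_{S_j}\|_1\Big)
\le\Big(1+\frac L{2s}\Big)L.
\end{equation}
Hence $1+2R^2/s\le(1+L/s)^2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Let $S$ be the support of $\bx$, and let $\bh\ne{\bf 0}$ satisfy $\bA\bh={\bf 0}$. Since $|a+b|^q\ge|a|^q-|b|^q$, we have
\[
\|\bx+\bh\|_q^q\ge\|\bx\|_q^q-\|\bh_S\|_q^q+\|\bh_{S^c}\|_q^q.
\]
It therefore suffices to show that $\|\bh_S\|_q<\|\bh_{S^c}\|_q$. By \eqref{rip}, $\bh$ is not $2s$-sparse. Thus $t>0$, and we may rescale $\bh$ so that $t=1$.

Put $X=\|\bh_S\|_2^2/s$. Applying \eqref{rip} to each term of $\bA\bh_T=-\sum_{j\ge2}\bA\bh_{S_j}$ gives
\[
(1-\delta)s(X+1)\le(1-\delta)\|\bh_T\|_2^2\le(1+\delta)R^2,
\]
so $\lambda(X+1)\le2R^2/s$. By H\"older's inequality, the bound $X^q\le1+qX$, the assumption $q\le\lambda$, and Lemma \ref{key},
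\[
\Big(\frac{\|\bh_S\|_q^q}{s}\Big)^2\le X^q\le1+qX<1+\lambda(X+1)\le1+\frac{2R^2}{s}
\le\Big(\frac{\|\bh_{S^c}\|_q^q}{s}\Big)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{nsp}}

Set
\[
N=s^{1/2-1/q}\|\bh_{S^c}\|_q,\qquad E=(1-\delta)^{-1/2}\|\bA\bh\|_2,
\]
and note that $st^2\le N^2$. We claim that
\begin{equation}\label{tail}
2R^2/\lambda\le\gamma^2N^2+st^2.
\end{equation}
If $t=0$, then $R=0$. Otherwise we may assume $t=1$, by homogeneity. For $w=1+2R^2/s$, Lemma \ref{key} says that $w^{1/q}\le N^2/s$. By \eqref{gamma},
\[
w-1-\lambda\le\lambda\gamma^2w^{1/q}\le\lambda\gamma^2N^2/s,
\]
the first inequality being trivial when $w<1+\lambda$. This is \eqref{tail}.

Now apply \eqref{rip} to $\bA\bh_T=\bA\bh-\sum_{j\ge2}\bA\bh_{S_j}$ and use \eqref{tail}:
\begin{equation}\label{head}
\|\bh_T\|_2\le\sqrt{2/\lambda}\,R+E\le(\gamma^2N^2+st^2)^{1/2}+E.
\end{equation}
We square this, use $\|\bh_T\|_2^2\ge\|\bh_S\|_2^2+st^2$, and cancel $st^2$. As $st^2\le N^2$, the result is
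\[
\|\bh_S\|_2^2\le\gamma^2N^2+2\sqrt{1+\gamma^2}\,NE+E^2
\le\big(\gamma N+\sqrt{1+\gamma^{-2}}\,E\big)^2.
\]
Since $\|\bh_S\|_q\le s^{1/q-1/2}\|\bh_S\|_2$, this proves \eqref{robust}.

It remains to compare the constants. Every interval $I_r$ contains $[\delta_1/\sqrt2,1]$, and $2^{-q/2}y^{2+q}\le y^2$ there. The second entry of \eqref{a} with $y=\sqrt u$ (if $u\le1$) and the fourth with $y=u$ (if $u\ge1$) therefore give
\[
a(q,\delta_1)^2\ge\frac{4\max\{u,u^2\}}{(1+u)^{2/q}}\quad\text{for all }u\ge\delta_1^2/2.
\]
In \eqref{gamma} write $w=(1+u)^2$ with $u>0$, and recall that $\lambda=2\delta_1^2<2$. The constraint $w\ge1+\lambda$ reads $u+u^2/2\ge\delta_1^2$, which forces $u\ge\delta_1^2/2$. Hence
\[
\frac{w-1-\lambda}{\lambda w^{1/q}}\le\frac{u+u^2/2}{\delta_1^2(1+u)^{2/q}}
\le\frac38\,\frac{a(q,\delta_1)^2}{\delta_1^2}.
\]
Taking the supremum over $w$ gives \eqref{compare}. \qed

\subsection{Proof of Theorem \ref{stable}}

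Let $\bh=\bx^*-\bx$, so that $\|\bA\bh\|_2\le2\epsilon$. Let $S$ index $s$ components of $\bx$ of largest absolute value, so that $\sigma=\|\bx_{S^c}\|_q$. Since $\bx$ is feasible,
\[
\|\bx_S\|_q^q+\sigma^q\ge\|\bx+\bh\|_q^q
\ge\|\bx_S\|_q^q-\|\bh_S\|_q^q+\|\bh_{S^c}\|_q^q-\sigma^q.
\]
With $\eta=2Ks^{1/q-1/2}\epsilon$, this inequality and \eqref{robust} give
\[
\|\bh_{S^c}\|_q^q\le\|\bh_S\|_q^q+2\sigma^q,\qquad
\|\bh_S\|_q^q\le\gamma^q\|\bh_{S^c}\|_q^q+\eta^q.
\]
Thus $\|\bh_{S^c}\|_q^q\le(2\sigma^q+\eta^q)/(1-\gamma^q)$, and
\[
\|\bh\|_q^q\le\frac{2(1+\gamma^q)\sigma^q+2\eta^q}{1-\gamma^q}
\le\frac{6(\sigma+\eta)^q}{1-\gamma^q}.
\]
This proves \eqref{errq}. Finally, \eqref{tail} and \eqref{head}, together with $\lambda<2$, $\gamma<1$ and $st^2\le N^2$, yield
\[
\|\bh\|_2\le\|\bh_T\|_2+R\le2\sqrt2\,N+E
\le2\sqrt2\,s^{1/2-1/q}\|\bh\|_q+\frac{2\epsilon}{\sqrt{1-\delta}}.
\]
So \eqref{err2} follows from \eqref{errq}. \qed

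\subsection{Proof of Theorem \ref{asymptotic}}

Fix $0<c<c_*$ and take $q=c(1-\delta)$. As $\delta\to1-$, we have $q\to0$ and $q/\lambda\to c$. Hence, by \eqref{gamma},
\[
\gamma(q,\delta)^2\longrightarrow c\,e^{-1-1/c}.
\]
The limit is strictly increasing in $c$ and equals $1$ at $c_*$. So $\gamma(q,\delta)<1$ for all $\delta$ close to $1$. For such $\delta$, Theorem \ref{stable} with $\epsilon=\sigma=0$ gives exact recovery for every $m,n,s$ and every $\bA$ with $\delta_{2s}(\bA)\le\delta$. That is, $q_{\max}(\delta)\ge c(1-\delta)$. Letting $c\to c_*$ proves \eqref{liminf}. \qed

\end{document}
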